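# Model Selection for Self-Tuning Regulators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimum-variance regulation of a linear stochastic plant whose coefficients, orders and delay are all unknown. For ARX plants with unit delay and known orders $p,q$, the optimal regret has been known since the 1980s to be $\sigma^2(p+q-1)\log n$. We show that this constant can be attained with no knowledge of the structure. We construct a single regulator whose regret on every minimum-phase ARMAX plant is almost surely at most $(\sigma^2\kappa+o(1))\log n$, for an explicit constant $\kappa$. It needs no bound on the orders or the delay, no initial stabilizing controller and no positive-real condition. We also prove that, under Gaussian noise, a regulator that is told the orders, the delay and the zero coefficients can improve on $\kappa$ only on a null set of plants. This identifies the optimal constant for every delay.

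## I. Introduction

The self-tuning regulator [1] is a basic model of learning while controlling. An agent observes the output of an unknown linear plant and chooses inputs to keep that output small. Its regret is the cumulative squared distance from the output it would obtain if it knew the plant. Lai [3] and Lai and Wei [4] found the optimal regret for ARX plants with unit delay: each free parameter of the optimal controller costs $\sigma^2\log n$.

These results assume that the agent knows which parameters the plant has. We ask whether the optimal constant survives when the model class must also be learned.

The obstacle is that good regulation hides the plant. Under the optimal feedback, plants of different orders can generate identical data. Classical order estimators therefore add excitation, and ask that the information in every direction outgrow $\log n$. To preserve the optimal constant, however, only $o(\log n)$ can be spent on excitation. An estimate bought with that budget is far too inaccurate to control with.

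We use such an estimate only to select a manifold of controllers and a gain matrix. Ordinary closed-loop data then locate the optimal controller on that manifold.

### A. Our contributions

*1) A regulator without structural knowledge.* We present the Order-Adaptive Regulator (`OAR`). On every minimum-phase ARMAX plant, including open-loop unstable ones, it satisfies $\limsup R_n/\log n\le\sigma^2\kappa$ almost surely (Theorem 1). The constant is that of the smallest model class containing the plant.

*2) A matching lower bound.* For Gaussian noise, every regulator has $\limsup R_n/\log n\ge\sigma^2\kappa$ almost surely, at almost every plant of every class (Theorem 2). For delays greater than one, we know of no earlier matching bounds, even with known orders.

*3) Explicit constants for unit delay.* For orders $p,q,r$ we obtain $\kappa\le\max(p,r)+q-1$. For an ARX plant with $s$ nonzero coefficients we obtain $\kappa\le s-1$, whatever its orders (Corollary 1).

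### B. Motivating example

Consider hourly regulation of a process with a daily cycle,
$$y_t=ay_{t-1}+a'y_{t-24}+bu_{t-1}+w_t .$$
Given the correct order, the classical guarantee is $24\sigma^2\log n$. `OAR` is given neither the order nor the relevant lags, and its regret is asymptotically at most $2\sigma^2\log n$.

## II. Related work

Goodwin, Ramadge and Caines [2] proved sublinear regret under a positive-real condition. The logarithmic law for ARX plants is due to Lai [3] and Lai and Wei [4], and Guo [5] proved logarithmic laws for least-squares regulators. The closest work to ours is that of Lai and Ying [6]. They treat ARMAX plants of known structure by combining occasional probing, a consistent auxiliary estimator and a locally efficient recursion. We use the same division of labor. Recent finite-time analyses [10]–[12] also work within a given model class.

Closed-loop order estimation is studied in [7], [8] with known bounds on the orders, and in [9] without them. These papers prove consistency under excitation conditions. To our knowledge, no earlier regulator attains the optimal logarithmic constant when the orders are unknown.

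| | Plant | Structure supplied | Regret |
|---|---|---|---|
| [3]–[5] | ARX, unit delay | orders | $\sigma^2(p+q-1)\log n$ |
| [6] | ARMAX | orders and delay | $O(\log n)$, efficient for unit delay |
| This paper | ARMAX | none | $\sigma^2\kappa\log n$, optimal for every delay |

Several of our tools come from elsewhere. Choosing the first hypothesis that passes a test with a vanishing tolerance goes back at least to Cover [14]. Ghosh, Sankararaman and Ramchandran [13] use such a rule for bandit model selection, and recover a support by thresholding estimates from dedicated exploration rounds. We use both devices. Chen and Hazan [15] identify unstable systems with very large inputs. Our update is an adaptive Robbins–Monro scheme in the sense of Lai and Robbins [16]. The lower bound adapts the local asymptotic method of Hájek and Le Cam [17, Ch. 8].

## III. Problem formulation

**Setup.** Let $z$ be the backward shift. The plant is
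$$A(z)y_t=z^dB(z)u_t+C(z)w_t,\qquad t\ge1,$$
with delay $d\ge1$ and
$$A=1+\sum_{i=1}^pa_iz^i,\qquad B=\sum_{i=0}^{q-1}b_iz^i,\qquad C=1+\sum_{i=1}^rc_iz^i .$$
The plant is ARX if $C=1$. All signals vanish for $t\le0$. A regulator chooses $u_t$ from $y_1,\dots,y_t$ and, possibly, an independent random seed.

**Assumption 1 (Minimum phase).** $B$ and $C$ have no zeros in $|z|\le1$.

**Assumption 2 (Noise).** The $w_t$ are i.i.d. with mean zero, variance $\sigma^2>0$ and finite moments of all orders.

Define $F,G,H$ by
$$C=AF+z^dG,\qquad \deg F<d,\qquad H=-G/B .$$
The difference $y-Fw=z^d(Bu+Gw)/A$ is determined $d$ steps in advance, while $Fw$ involves only the last $d$ noise terms. The minimum-variance loop is therefore $y=Fw$, $u=Hw$, and the regret is
$$R_n=\sum_{t\le n}\big(y_t-(Fw)_t\big)^2 .$$

**Model classes.** A class specifies a delay and a finite set of coefficients, including $b_0$, that may be nonzero. We identify it with the open set $\mathcal M$ of coefficient vectors $\theta$ satisfying Assumption 1. Fixing $(d,p,q,r)$ gives a class, as does fixing a sparsity pattern.

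**The constant.** For power series write $\langle f,g\rangle=\sum_if_ig_i$, and let $[f]_{\ge d}$ be $f$ with its terms of degree below $d$ deleted. Define the linear map
$$\Psi_\theta(f,h)=\frac{Af-z^dBh}{C},\qquad\text{so that}\quad\Psi_\theta(F,H)=1 .$$
It is injective on pairs with $\deg f<d$: if the image is zero, reduction modulo $z^d$ gives $f=0$, and then $h=0$.

With derivatives taken in the coordinates of $\mathcal M$, put
$$\psi_i=\Psi_\theta(\partial_iF,\partial_iH),\qquad \chi_i=[F\psi_i]_{\ge d}=F\psi_i-\partial_iF. \tag{1}$$
The last equality holds because $AF/C\equiv1$ modulo $z^d$. Note that $\psi_i(0)=0$.

Let $\Gamma$ and $Q$ be the Gram matrices of $(\psi_i)$ and $(\chi_i)$, and let $\Gamma^+$ be the pseudoinverse. Define
$$\kappa(\theta,\mathcal M)=\operatorname{tr}(Q\Gamma^{+})=\sum_l\big\|[Fv_l]_{\ge d}\big\|^2, \tag{2}$$
where $(v_l)$ is any orthonormal basis of $\operatorname{span}(\psi_i)$. The second expression shows that shrinking the span cannot increase $\kappa$.

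For example, take $y_t=ay_{t-1}+bu_{t-2}+w_t$ with $a\neq0$. Then $F=1+az$ and the span is that of $z,z^2$, so $\kappa=1+2a^2$.

## IV. Model selection for ARMAX plants

### A. Coordinates for the optimal controller

Many plants can share the same pair $(F,H)$, and the rank of the map $\theta\mapsto(F,H)$ varies within a class. We first divide each class into pieces on which this map is regular.

On a fixed class, the numerator and denominator of $H$ have bounded degree. Finitely many Taylor coefficients therefore determine $H$, and determine whether a directional derivative of $H$ vanishes. So $\theta\mapsto(F,H)$ may be viewed as a rational map from the semialgebraic set $\mathcal M$ to a Euclidean space.

The stratification theorem for semialgebraic maps [18, 4.8] partitions $\mathcal M$ into finitely many embedded $C^3$ manifolds, called *strata*, with two properties:

- The map has constant rank on each stratum.
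- A stratum that meets the closure of another stratum has smaller dimension than that stratum.

By the constant rank theorem, each point of a stratum is the center of a chart $\vartheta(x,x')$, defined on $\mathbb R^k\times\mathbb R^{k'}$, in which $(F,H)$ depends only on $x$ and is an immersion in $x$. Call the image of the closed unit ball a *patch*. For each stratum, fix a countable list of patches that covers it.

Given a patch, let $F_x,G_x,B_x,H_x$ be those of the plant $\vartheta(x,0)$. *Controller $x$* computes an internal signal $e$ and the input $u$ from
$$F_xe=y,\qquad B_xu=-G_xe. \tag{3}$$
Whenever no controller is running, we set $e_t=0$.

### B. Algorithm: Order-Adaptive Regulator (`OAR`)

The regulator runs in epochs of length $L_j=j^2$. Write $t_j=L_1+\dots+L_j$. Fix integers $1=j_1<j_2<\cdots$ with $\log j_m\ge\exp(m^3)$ for $m\ge2$. Experiment $m$ is inserted just before epoch $j_m$, and its starting time $\tau_m$ is deterministic. All ties are broken measurably.

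**Algorithm 1: $\mathrm{Fit}(\hat f_0,\dots,\hat f_m)$.** For each pair $(i,l)$, consider polynomials $N,D$ with $\deg N\le i$, $\deg D\le l$ and $D(0)=1$. Minimize the largest modulus of the coefficients of $D\hat f-N$ through degree $m$. Among the pairs whose minimum is at most $1/m$, choose one with the smallest $i+l$, and return its minimizer $(N,D)$. The pair $(m,0)$ always qualifies.

**Algorithm 2: Experiment $m$.**

1. Let $S_m$ be one plus the maximum of $|y_t|$ and $|u_t|$ over the preceding $2m^7$ steps. Play $u_{\tau_m}=U=S_m^2\exp(m^2)$, followed by $m$ zero inputs.
2. Set $(\hat N_0,\hat A_0)=\mathrm{Fit}(y_{\tau_m}/U,\dots,y_{\tau_m+m}/U)$.
3. Put $\hat v=\hat A_0y-\hat N_0u$ and $\hat\gamma_i=m^{-7}\sum_{t=\tau_m-m^7}^{\tau_m-1}\hat v_t\hat v_{t-i}$. Set $(\hat N_1,\hat K)=\mathrm{Fit}(\hat\gamma_0/2,\hat\gamma_1,\dots,\hat\gamma_m)$.
4. Find $\hat\sigma>0$ and $\hat C$, with $\hat C(0)=1$ and no zeros in $|z|\le1$, such that
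$$\hat N_1(z)\hat K(1/z)+\hat N_1(1/z)\hat K(z)=\hat\sigma^2\hat C(z)\hat C(1/z).$$
5. In $(\hat K\hat A_0,\hat K\hat N_0,\hat C)$, set every coefficient of modulus below $1/m$ to zero. Read the result as the triple $(A,z^dB,C)$ of a plant $\tilde\theta$, and take the smallest class containing it.
6. In that class, take a stratum of least dimension at distance less than $1/m$ from $\tilde\theta$. Take its first patch at distance less than $1/m$. Let $\hat\theta=\vartheta(\hat x,\hat x')$ be a nearest point of the patch, and let $\mathcal B$ be the closed ball of radius $1/m$ about $\hat x$.
7. If the patch is unchanged, project the current $x$ onto $\mathcal B$. Otherwise set $x=\hat x$. Run controller $x$ for $3^m$ steps.

If a step is undefined, or $\tilde\theta$ violates Assumption 1, the regulator plays zero until the next experiment and keeps the same timetable.

After a successful experiment, let $\hat\psi_i=\Psi_{\hat\theta}(\partial_{x_i}F_x,\partial_{x_i}H_x)|_{x=\hat x}$. Their Gram matrix $\hat\Gamma$ is invertible, by the immersion property and the injectivity of $\Psi_{\hat\theta}$.

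**Algorithm 3: Epoch $j$.** Run the current controller $x_j$ for $L_j$ steps. Let $\phi=\hat\psi e$, computed with $e$ replaced by zero before the epoch. Set
$$x_j^+=x_j+\frac1{t_j}(\hat\sigma^2\hat\Gamma)^{-1}\sum_{t\in\text{epoch }j}e_t\phi_t ,$$
and replace $x$ by the Euclidean projection of $x_j^+$ onto $\mathcal B$. If $k=0$, there is nothing to update.

At the optimal controller, $e$ equals the white noise $w$. The update moves $x$ so as to remove the correlation between $e_t$ and its past.

### C. Analysis of `OAR`

Fix a plant $\theta$ satisfying Assumptions 1 and 2. We take $A,B,C$ to have no zero common to all three, since cancelling such a factor does not change the plant. Statements about the regulator hold almost surely, and implied constants may depend on the plant and the sample path. Proofs are in the Appendix.

**Lemma 1 (Degree selection).** Let $f=N/D\ne0$ be in lowest terms, with $D(0)=1$. Suppose $\max_{i\le m}|\hat f_i-f_i|\le\delta_m=O(m^{-2})$. For large $m$, Fit returns polynomials of the correct degrees, within $O(\delta_m)$ of $(N,D)$.

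**Lemma 2 (Model selection).** For all large $m$, experiment $m$ selects the smallest class containing $\theta$, the stratum containing $\theta$, and the first patch of that stratum containing $\theta$. Write $\theta=\vartheta(x_*,x_*')$ in this patch. Then $\hat\theta-\theta$, $\hat x-x_*$ and $\hat\sigma-\sigma$ are $O(m^{-2})$.

Lemma 2 holds however the plant was controlled between experiments, so it can be used to prove stability.

**Lemma 3 (Cost of an experiment).** For all large $m$, the regret incurred during experiment $m$ is at most $\exp(7m^2)$.

Let $\psi^*,\chi^*,\Gamma_*,Q_*$ be defined as in (1), with derivatives taken in $x$ at $x_*$. These are directional derivatives at $\theta$ within its smallest class. Hence (2) gives
$$\operatorname{tr}(Q_*\Gamma_*^{-1})\le\kappa(\theta,\mathcal M)\qquad\text{for every class }\mathcal M\ni\theta. \tag{4}$$
Write $\Delta_j=x_j-x_*$. Sums over $j$ begin after the selection has settled.

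**Lemma 4 (Efficiency).** We have $|\Delta_j|^2=O(j^{-3}\log j)$. Moreover, for every positive semidefinite $M$,
$$\sum_{j\le J}L_j\,\Delta_j^{\top}M\Delta_j\le\big(\operatorname{tr}(M\Gamma_*^{-1})+o(1)\big)\log t_J .$$

### D. Regret guarantee

**Theorem 1.** Suppose Assumptions 1 and 2 hold and $A,B,C$ have no common zero. For every class $\mathcal M$ containing $\theta$, `OAR` satisfies
$$\limsup_{n\to\infty}\frac{R_n}{\log n}\le\sigma^2\kappa(\theta,\mathcal M)\qquad\text{almost surely.}$$

**Corollary 1.** If $d=1$, the limit superior is at most $\sigma^2(\max(p,r)+q-1)$. If also $C=1$ and exactly $s$ of the coefficients $a_i,b_i$ are nonzero, it is at most $\sigma^2(s-1)$.

**Remark 1 (Cost of exploration).** By time $n$ there have been $O((\log\log n)^{1/3})$ experiments. By Lemma 3, their total regret is at most $(\log n)^{o(1)}$. A sparser sequence $(j_m)$ makes this total grow as slowly as desired.

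**Remark 2 (Scope).** The guarantee is asymptotic for each fixed plant. We do not bound the expected regret or the transient before the selection settles, which can be very large. We make no claim of computational efficiency.

## V. A lower bound for regulators that know the class

**Theorem 2.** Let the noise be $\mathcal N(0,\sigma^2)$. Fix a class $\mathcal M$ and any regulator, which may depend on $\mathcal M$ and $\sigma$. For Lebesgue-almost every $\theta\in\mathcal M$,
$$\limsup_{n\to\infty}\frac{R_n}{\log n}\ge\sigma^2\kappa(\theta,\mathcal M)\qquad\text{almost surely.}$$

**Remark 3 (Comparison with an oracle).** Under Gaussian noise, `OAR` thus attains the optimal constant in all classes simultaneously. An exceptional set in Theorem 2 is unavoidable, since a regulator designed for one plant has zero regret on that plant.

## VI. Conclusion

Knowing the orders, delay and sparsity pattern of a minimum-phase plant does not improve the leading term of the optimal regret under Gaussian noise. That term is given by (2). Finite-time guarantees with this constant, and the multivariable case, remain open to us.

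## Appendix

For a fixed $\lambda\in(0,1)$, let $\bar w_t=\sum_{i\ge0}\lambda^i|w_{t-i}|$. Each moment of $\bar w_t$ is bounded uniformly in $t$. By Markov's inequality and Borel–Cantelli, $\bar w_t=O(t^\epsilon)$ for every $\epsilon>0$. Likewise, for all large $m$,
$$\bar w_t\le2^m\quad\text{from time }\tau_m-2m^7\text{ to the end of experiment }m. \tag{5}$$
We write $\tilde O(a_j)$ for a quantity that is $O(j^\epsilon a_j)$ for every $\epsilon>0$. Epoch $j$ ends at time $O(j^3)$, so $\bar w_t=\tilde O(1)$ up to its end.

### A. Proof of Lemma 1

The true polynomials have residual $O(\delta_m)$, which is eventually below $1/m$. So only the finitely many pairs with $i+l\le\nu:=\deg N+\deg D$ can be selected.

For such a pair, consider the linear map sending $(N',D')$ to the coefficients of $D'f-N'$ through degree $2\nu$, with $D'(0)$ unrestricted. The polynomial $D'N-N'D$ has degree at most $2\nu$. An element of the kernel therefore satisfies $D'N=N'D$, and is a polynomial multiple of $(N,D)$. Thus the map is injective for every wrong pair, and its kernel is $\mathbb R\cdot(N,D)$ for the correct pair.

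Replacing $f$ by $\hat f$ perturbs each map by $O(\delta_m)$. Since Fit requires $D'(0)=1$, the residual of each wrong pair stays bounded away from zero.

For the correct pair, the difference between the minimizer and $(N,D)$ lies in the subspace $\{D'(0)=0\}$. The perturbed map is bounded below on this subspace, uniformly for large $m$. The image of the difference is $O(\delta_m)$, so the difference is too. ∎

### B. Proof of Lemma 2

Let $K=\gcd(A,B)$ with $K(0)=1$, and write $A=KA_0$ and $z^dB=KN_0$. Then $K$ has no zeros in the closed unit disc and is coprime to $C$.

*Input dynamics.* Let $g=N_0/A_0$, which is in lowest terms. By linearity, $y_{\tau_m+i}-Ug_i$ is the output that would result from zero inputs starting at $\tau_m$. By (5), it is at most $\exp(O(m))S_m$ in modulus for $i\le m$. Hence, for large $m$,
$$|y_{\tau_m+i}/U-g_i|\le m^{-2}/S_m .$$
Lemma 1 shows that $(\hat N_0,\hat A_0)$ has the correct degrees and error $O(m^{-2}/S_m)$.

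*Noise dynamics.* Whatever the inputs,
$$v:=A_0y-N_0u=(C/K)w .$$
By the definition of $S_m$, we have $\hat v_t-v_t=O(m^{-2})$ at all times used in step 3.

Let $\gamma_i$ be the stationary autocovariances of $v$. The empirical autocovariances of $v$ in step 3 have mean squared error $O(m^{-7})$, uniformly in $i\le m$. By Chebyshev's inequality, the probability that one of them errs by more than $m^{-2}$ is $O(m^{-2})$, which is summable. Similarly, the mean square of $v$ over the preceding $2m^7$ steps is $O(1)$. Cauchy–Schwarz now gives $\max_{i\le m}|\hat\gamma_i-\gamma_i|=O(m^{-2})$.

Put $f=\gamma_0/2+\sum_{i\ge1}\gamma_iz^i$. By the Yule–Walker equations, $N_1=Kf$ is a polynomial. Also
$$f(z)+f(1/z)=\sigma^2\frac{C(z)C(1/z)}{K(z)K(1/z)} .$$
At each zero of $K$, the right side has a pole of full multiplicity, while $f(1/z)$ is analytic. So $N_1/K$ is in lowest terms, and Lemma 1 recovers $(N_1,K)$ with error $O(m^{-2})$.

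*Factorization.* Consider the map $c\mapsto c(z)c(1/z)$, from real polynomials with a fixed degree bound to symmetric Laurent polynomials with the same bound. Its derivative at $c=\sigma C$ is invertible. Indeed, a kernel element $\dot c$ satisfies $\operatorname{Re}(\dot c/c)=0$ on the unit circle. The function $\dot c/c$ is analytic on the closed disc and real at zero, so it vanishes.

By the inverse function theorem and uniqueness of the stable spectral factor, step 4 recovers $\sigma$ and $C$ with error $O(m^{-2})$.

*Selection.* The threshold $1/m$ eventually exceeds all estimation errors and is below the modulus of every nonzero coefficient. Step 5 then finds the exact delay and support, and $\tilde\theta-\theta=O(m^{-2})$.

Every stratum other than that of $\theta$ either has positive distance from $\theta$ or has larger dimension. The patches preceding the first one containing $\theta$ are compact, finite in number, and miss $\theta$. Step 6 therefore settles as claimed. Finally, $|\hat\theta-\theta|\le2|\tilde\theta-\theta|$, and the inverse chart is Lipschitz near $\theta$. ∎

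### C. Proof of Lemma 3

The plant and (3) form a vector autoregression in $(y,e,u)$. Its characteristic polynomial is
$$\det\begin{pmatrix}A&0&-z^dB\\-1&F_x&0\\0&G_x&B_x\end{pmatrix}=AF_xB_x+z^dBG_x .$$
At $x_*$ we have $F_x=F$ and $G_x=-HB_x$. The determinant is then $B_{x_*}C$, which has no zeros in the closed unit disc.

Let $s_t$ be the state in companion form. There are a norm and a number $\lambda<1$ such that all companion matrices with $x$ near $x_*$ have norm at most $\lambda$. By Lemma 2, only these controllers are eventually used. Between impulse phases we therefore have
$$|s_t|\le\lambda^{t-t'}|s_{t'}|+O(\bar w_t),\qquad t'\le t .$$

During step 1 of experiment $m$, the signals are at most $S_m^2\exp(2m^2)$. Step 7 and (5) then give
$$S_{m+1}=O\Big(\lambda^{3^m-2(m+1)^7}S_m^2\exp(2m^2)+2^m\Big).$$
In particular $\log S_{m+1}\le2\log S_m+O(m^2)$, so $\log S_m=O(2^m)$. The first term in the display thus tends to zero, and $S_m=O(2^m)$.

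Consequently $y,e,u$ and $Fw$ are at most $\exp(3m^2)$ throughout the $m+1+3^m$ steps of the experiment. The lemma follows. ∎

### D. Proof of Lemma 4

*Step 1: Frozen controllers.* Put $E_x=1/\Psi_\theta(F_x,H_x)$. The signals
$$(y,e,u)=(F_xE_xw,\;E_xw,\;H_xE_xw) \tag{6}$$
solve the closed-loop equations of controller $x$ at all times. At $x_*$,
$$E_x=1,\qquad\partial_xE_x=-\psi^*,\qquad\partial_x(F_xE_x)=-\chi^*. \tag{7}$$

For $x$ near $x_*$ and $\hat\theta$ near $\theta$, the filters in (6), $\hat\psi$ and $\hat\psi E_x$ are analytic on a common disc of radius greater than one. After enlarging $\lambda$, their $i$th coefficients are uniformly $O(\lambda^i)$. The same holds for their first two derivatives in $x$.

Let $D_j$ be the distance, at the start of epoch $j$, between the actual state and the state of (6) with $x=x_j$. During the epoch this difference contracts by $\lambda$ at each step. By the proof of Lemma 3 and the Lipschitz dependence of (6) on $x$,
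$$D_{j_m}\le\lambda^{3^m}\exp(4m^2),\qquad D_j\le\lambda D_{j-1}+\tilde O(|x_j-x_{j-1}|)\quad\text{for other }j. \tag{8}$$
In particular $D_j=\tilde O(1)$.

*Step 2: A uniform law of large numbers.* With $t$ ranging over epoch $j$, let
$$\eta_j=\sum_{i,l\ge0}\lambda^{i+l}\Big|\frac1{L_j}\sum_tw_{t-i}w_{t-l}-\sigma^2\mathbf 1_{i=l}\Big| .$$
Minkowski's inequality gives $\mathbb E\eta_j^2=O(j^{-2})$, so $\eta_j\to0$ almost surely. For all filters with $|f_i|,|g_i|\le\lambda^i$, including random ones,
$$\Big|\frac1{L_j}\sum_t(fw)_t(gw)_t-\sigma^2\langle f,g\rangle\Big|\le\eta_j. \tag{9}$$

*Step 3: The recursion.* Define
$$Z_j(x)=\frac1{L_j}\sum_t(E_xw)_t(\hat\psi E_xw)_t .$$
The signals in epoch $j$ are $\tilde O(1)$. The differences $e-E_{x_j}w$ and $\phi-\hat\psi E_{x_j}w$ have absolute sums $\tilde O(1)$ over the epoch. Hence
$$\sum_te_t\phi_t=L_jZ_j(x_j)+\tilde O(1).$$

By (7) and $\psi^*(0)=0$, the derivative of $\langle E_x,\psi^*E_x\rangle$ at $x_*$ is $-\Gamma_*$. Lemma 2 gives $x_j\to x_*$ and $\hat\psi\to\psi^*$. Applying (9) to the derivative of $Z_j$ yields
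$$Z_j(x_j)=Z_j(x_*)-\sigma^2\Gamma_*\Delta_j+o(|\Delta_j|).$$
With $\zeta_j=(\hat\sigma^2\hat\Gamma)^{-1}Z_j(x_*)$, the update becomes
$$t_j(x_j^+-x_*)=t_{j-1}\Delta_j+L_j\zeta_j+\beta_j,\qquad|\beta_j|=o(L_j|\Delta_j|)+\tilde O(1). \tag{10}$$

Now $L_jZ_j(x_*)=\sum_tw_t(\hat\psi w)_t$ is a sum of martingale differences. Noise preceding the epoch contributes only $\tilde O(1)$ to its conditional covariance. Let $\mathbb E_j$ denote expectation given the past at the start of the epoch. Using Burkholder's inequality for the fourth moment, we obtain
$$\mathbb E_j\zeta_j=0,\qquad L_j\mathbb E_j\zeta_j\zeta_j^\top\to\Gamma_*^{-1},\qquad L_j^2\mathbb E_j|\zeta_j|^4=O(1). \tag{11}$$
To define these variables for all $j$, set $\zeta_j=\Delta_j=0$ when the patch of Lemma 2 is not selected. That event is known at the start of the epoch and occurs finitely often.

*Step 4: A potential.* Fix a positive definite $M$ and write $|v|_M^2=v^\top Mv$. Put
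$$V_j=t_{j-1}|\Delta_j|_M^2,\quad V_j^+=t_j|x_j^+-x_*|_M^2,\quad \ell_j=L_j|\Delta_j|_M^2,\quad \nu_j=\frac{L_j^2}{t_j}|\zeta_j|_M^2 .$$
Square (10) and divide by $t_j$. Since $|\beta_j|_M/\sqrt{L_j}=o(\sqrt{\ell_j})+\tilde O(1/j)$, the terms involving $\beta_j$ total at most
$$2\frac{|\beta_j|_M}{\sqrt{L_j}}\big(\sqrt{\ell_j}+\sqrt{\nu_j}\big)+\frac{|\beta_j|_M^2}{L_j}=o(\ell_j+\nu_j)+\tilde O(j^{-3/2}).$$
Also $t_{j-1}^2/t_j=t_{j-1}-(1-o(1))L_j$. Therefore
$$V_j^+\le V_j-(1-o(1))\ell_j+(1+o(1))\nu_j+\mu_j+\tilde O(j^{-3/2}), \tag{12}$$
where $\mu_j=2(t_{j-1}/t_j)L_j\Delta_j^\top M\zeta_j$.

We use the martingale strong law [19, Ch. 2]: if martingale differences have finite conditional variances $v_j$, their partial sums are almost surely $O(1)+o(\sum v_j)$.

By (11), $\mu_j$ has conditional variance $O(\ell_j)$, so $\sum\mu_j=O(1)+o(\sum\ell_j)$. The conditional variance of $\nu_j$ is $O(j^{-2})$, so
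$$\sum_{j\le J}\nu_j=O(1)+\sum_{j\le J}\frac{L_j}{t_j}\big(\operatorname{tr}(M\Gamma_*^{-1})+o(1)\big)=\big(\operatorname{tr}(M\Gamma_*^{-1})+o(1)\big)\log t_J .$$
Provided that $V_{j+1}\le V_j^+$ for all large $j$, summing (12) gives
$$V_J^++(1-o(1))\sum_{j\le J}\ell_j\le\big(\operatorname{tr}(M\Gamma_*^{-1})+o(1)\big)\log t_J. \tag{13}$$

*Step 5: Removing the projections.* For $M=I$ the proviso holds, because the balls $\mathcal B$ eventually contain $x_*$. Thus $|x_j^+-x_*|^2=O(j^{-3}\log j)$, which proves the first claim.

By Lemma 2, the ball chosen in experiment $m$ eventually contains every point within $1/(2m)$ of $x_*$. The balls applied to $x_j^+$ have $m=O(\log\log j)$, so the projections are eventually inactive. Hence (13) holds for every positive definite $M$. For semidefinite $M$, apply it to $M+\epsilon I$ and let $\epsilon\downarrow0$. ∎

### E. Proof of Theorem 1 and Corollary 1

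Lemma 4 and (8) give $\sum_jD_j^2<\infty$. In epoch $j$, the sequence $y-Fw$ differs from $(F_{x_j}E_{x_j}-F)w$ by a sequence of Euclidean norm $O(D_j)$. By (7) and (9),
$$\sum_{t\in\text{epoch }j}\big((F_{x_j}E_{x_j}-F)w\big)_t^2=L_j\big(\sigma^2\Delta_j^\top Q_*\Delta_j+o(|\Delta_j|^2)\big).$$
Apply the triangle inequality over all epochs together, and then Lemma 4 with $M=Q_*$ and $M=I$. The regret of the first $J$ epochs is at most
$$\big(\sigma^2\operatorname{tr}(Q_*\Gamma_*^{-1})+o(1)\big)\log t_J .$$

If $J$ is the last epoch begun by time $n$, then $t_{J-1}\le n$, so $\log t_J\le\log n+O(1)$. The experiments contribute $o(\log n)$ by Remark 1. Inequality (4) completes the proof of the theorem.

For $d=1$ we have $F=1$ and $\chi_i=\psi_i$. So $\kappa$ is the rank of the derivative of $\theta\mapsto H=(A-C)/(zB)$. This fraction has $\max(p,r)+q$ coefficients and is unchanged when all of them are scaled together. Its rank is therefore at most $\max(p,r)+q-1$. In the smallest class of an ARX plant, the same count gives $s-1$. ∎

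### F. Proof of Theorem 2

Draw $\theta$ from a continuous positive density $\pi$ on $\mathcal M$, and let $\mathbb P$ be the joint law of $\theta$, the seed and the noise. Write $\kappa=\kappa(\theta,\mathcal M)$. If the theorem fails, then for some finite $\kappa_0$ the event
$$\mathcal E=\{\limsup R_n/\log n<\sigma^2\kappa,\ \ \kappa\le\kappa_0\}$$
has positive probability. Below, $n$ may be real and sums run over integers.

*Step 1: Local expansions.* For a plant $\theta'\in\mathcal M$ with polynomials $A',B',C',F'$, define the following functions of the data:
$$\varepsilon(\theta')=(A'y-z^dB'u)/C',\qquad\rho(\theta')=y-F'\varepsilon(\theta').$$
Given the seed, the likelihood is proportional to $\exp(-\sum_t\varepsilon_t(\theta')^2/2\sigma^2)$. At the true plant, $\varepsilon(\theta)=w$, the sequence $\rho=\rho(\theta)$ is predictable, and $R_n=\sum_{t\le n}\rho_t^2$.

Substituting $y=Fw+\rho$ and $z^du=z^dHw+(A/B)\rho$ gives
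$$\varepsilon(\theta')=\Psi_{\theta'}(F,H)\,w+\frac{A'B-AB'}{BC'}\,\rho .$$
Differentiating the identity $\Psi_\theta(F,H)=1$ shows that the derivative of the first filter at $\theta'=\theta$ is $-\psi$. The second filter is stable and vanishes at $\theta'=\theta$.

Fix $h$ and put $\theta_n=\theta+h/\sqrt n$. Using (1), we get
$$\varepsilon(\theta_n)=w-n^{-1/2}(h^\top\psi)w+\omega,\qquad\rho(\theta_n)=\rho+n^{-1/2}(h^\top\chi)w+\omega'. \tag{14}$$
Here $\omega$ is predictable. Over $t\le n$, both remainders have Euclidean norm $O(n^{-1}\|w\|+n^{-1/2}\|\rho\|)$, which tends to zero on $\mathcal E$.

On $\mathcal E$, the martingale $\sum_{t\le n} w_t\omega_t$ has vanishing predictable variation, so it tends to zero in probability. The likelihood ratio of $\theta_n$ to $\theta$ at time $n$ is therefore, on $\mathcal E$,
$$\exp\big(h^\top\xi_n-\tfrac12h^\top\Gamma h+o_{\mathbb P}(1)\big),\qquad\xi_n=\frac1{\sigma^2\sqrt n}\sum_{t\le n}w_t(\psi w)_t. \tag{15}$$
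Given $\theta$, the martingale central limit theorem gives $\xi_n\Rightarrow\mathcal N(0,\Gamma)$. Conditioning on the seed and finitely many noise values does not change this limit. By approximation, neither does conditioning on $\mathcal E$.

*Step 2: Regret in one window.* Fix $\alpha\in(0,1)$ and $T>0$. Define
$$W_n(\theta')=T\wedge\sum_{(1-\alpha)n<t\le n}\rho_t(\theta')^2,\qquad\varphi_\theta(x)=T\wedge\alpha\sigma^2x^\top Qx .$$
Within the window, project $\rho$ onto the span of the vectors $n^{-1/2}\chi_iw$. Let $X_n$ be a coefficient vector of the projection. It does not depend on $h$.

The Gram matrix $Q_n$ of these vectors converges to $\alpha\sigma^2Q$ and vanishes on $\ker Q$. Hence $Q_n\succeq(1-o(1))\alpha\sigma^2Q$, and (14) gives
$$W_n(\theta_n)\ge\varphi_\theta(X_n+h)-o_{\mathbb P}(1)\quad\text{on }\mathcal E. \tag{16}$$

*Step 3: Shifting the parameter.* Let $g$ be a $[0,1]$-valued function of $\theta$, the seed and finitely many outputs, continuous in $\theta$. In $\mathbb E[gW_n(\theta)]$, change the integration variable from $\theta$ to $\theta_n$. This introduces the likelihood ratio and the factor $\pi(\theta_n)/\pi(\theta)$, which tends to one.

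The new integrand is nonnegative, so we may restrict it to $\mathcal E\cap\{|\xi_n|<b\}$ for any fixed $b$. Put
$$\Lambda_n(h)=\mathbf 1_{|\xi_n|<b}\exp\big(h^\top\xi_n-\tfrac12h^\top\Gamma h\big)\le\exp(b|h|).$$
Then (15) and (16) give
$$\mathbb E[gW_n(\theta)]\ge\mathbb E[g\mathbf 1_{\mathcal E}\,\varphi_\theta(X_n+h)\Lambda_n(h)]-o(1).$$
Such functions $g$ approximate $\mathbf 1_{\mathcal E}$ in $L^1$, and the other factors are bounded. Therefore
$$\mathbb E[\mathbf 1_{\mathcal E}W_n(\theta)]\ge\mathbb E[\mathbf 1_{\mathcal E}\,\varphi_\theta(X_n+h)\Lambda_n(h)]-o(1). \tag{17}$$

Average (17) over $h\sim\mathcal N(0,s^2I)$. The error remains $o(1)$ by dominated convergence. Weighting this Gaussian by $\Lambda_n$ produces a multiple of a Gaussian with covariance $\Sigma_s=(\Gamma+s^{-2}I)^{-1}$.

Anderson's lemma [17, Lemma 8.5] states that translating a centered Gaussian cannot decrease the expectation of a nonnegative symmetric function with convex sublevel sets. Thus, with $\Phi(\theta)=\int\varphi_\theta\,d\mathcal N(0,\Sigma_s)$,
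$$\mathbb E_h[\varphi_\theta(X_n+h)\Lambda_n(h)]\ge\Phi(\theta)\,\mathbb E_h\Lambda_n(h).$$
Let $n\to\infty$ and then $b\to\infty$. When $\xi\sim\mathcal N(0,\Gamma)$, the variable $\exp(h^\top\xi-\frac12h^\top\Gamma h)$ has mean one. The limit law from Step 1 therefore yields
$$\liminf_n\mathbb E[\mathbf 1_{\mathcal E}W_n(\theta)]\ge\mathbb E[\mathbf 1_{\mathcal E}\Phi(\theta)]. \tag{18}$$

*Step 4: Summing the windows.* The windows with $n_i=(1-\alpha)^{-i}$ are disjoint, and the averages $l^{-1}\sum_{i\le l}W_{n_i}(\theta)$ are bounded by $T$. The reverse Fatou lemma and (18) give
$$\log\frac1{1-\alpha}\;\mathbb E\Big[\mathbf 1_{\mathcal E}\limsup_n\frac{R_n}{\log n}\Big]\ge\mathbb E[\mathbf 1_{\mathcal E}\Phi(\theta)] .$$

Let $T\to\infty$ and then $s\to\infty$. Since $\ker\Gamma\subseteq\ker Q$, the quantity $\Phi(\theta)$ increases to $\alpha\sigma^2\operatorname{tr}(Q\Gamma^+)=\alpha\sigma^2\kappa$. Dividing by $\alpha$ and letting $\alpha\downarrow0$, we obtain
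$$\mathbb E\Big[\mathbf 1_{\mathcal E}\limsup_n\frac{R_n}{\log n}\Big]\ge\mathbb E[\mathbf 1_{\mathcal E}\,\sigma^2\kappa].$$
Both sides are finite and $\mathbb P(\mathcal E)>0$, so this contradicts the definition of $\mathcal E$. ∎
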